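# An Asymptotically Exact Hitting Time Analysis for Optimization under Bounded I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown function on $n$ points is evaluated at every point in every round, with additive i.i.d. noise whose law is unknown and whose range is less than $L$. The hitting time is the number of rounds after which an $\epsilon$-minimizer can be named with probability $1-a$. Yekkehkhany, Feng, Ying and Lavaei bound it by $O((L/\epsilon)^2\ln(n/a))$. We determine how far any decision rule can improve this bound in the worst case over the function and the noise law.

Let $m=\lceil L/\epsilon\rceil\ge2$, fix $a\le1/2$, and let $n\to\infty$. For a time-invariant function and fixed $m$, the minimax hitting time is asymptotic to $\ln n/\ln^{(m)}n$, where $\ln^{(m)}$ is the $m$-fold iterated logarithm. When $m-\log^*n\to\infty$, it is asymptotic to $(m-\log^*n)^2\ln n/(2\pi^2)$. Both statements follow from one formula that holds uniformly in $m$. For time-varying functions, with $L$ and $\epsilon$ fixed and $L/\epsilon$ not an integer, we find the critical variation per round, $(m\epsilon-L)\ln^{(m)}n/(2\ln n)$. Variation below it by any fixed factor costs nothing to first order, and variation above it by any fixed factor makes the hitting time infinite. For Lipschitz functions on a grid of fixed spacing and dimension, we obtain the corresponding results up to constant factors.

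***Keywords:*** hitting time, stochastic time-varying functions, minimax lower bounds, ranking and selection, bounded noise

## 1 Introduction and Related Work

In stochastic time-varying optimization, a decision maker observes noisy values of functions $f_1,f_2,\dots$ and must name a near-minimizer of the current one. Yekkehkhany, Feng, Ying and Lavaei [1] measure the difficulty of this task by a hitting time. In their model, a Lipschitz function is evaluated on all $n$ points of a grid in each round, and the errors are i.i.d., centered, and of range less than $L$. Their Theorem 3 states that minimizing a moving average achieves precision $\epsilon$ with confidence $1-a$ after

$$
\frac{49L^2}{8\epsilon^2}\ln\frac na+1\ \text{ rounds},\qquad\text{provided that}\quad |f_t-f_{t-1}|\le\frac{\epsilon^3}{43L^2\ln(n/a)}. \tag{1}
$$

The factor $\ln n$ comes from Hoeffding's inequality and a union bound, and the usual lower bounds for selection problems suggest that it is necessary. However, those lower bounds use either unbounded noise or a noise law that differs between points. The model of [1] excludes both. We show that the dependence on $n$ in (1) is not optimal for any fixed $L/\epsilon$, and we find the optimal dependence.

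Table 1 summarizes the results. We write $\ln^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, $\log^*y=\min\{j:\ln^{(j)}y\le1\}$, and $\sim$ for a ratio tending to one.

**Table 1.** Minimax hitting times for fixed $a\le1/2$ and $n\to\infty$, with $m=\lceil L/\epsilon\rceil\ge2$ and $\tau=\ln n/\ln^{(m)}n$. In the last two rows, $L$, $\epsilon$ and $\zeta\in(0,1)$ are fixed and $L/\epsilon$ is not an integer.

| Result | Assumptions | Hitting time |
|---|---|---|
| Corollary 1 | no variation, $\log^*n-m\to\infty$ | $\sim\tau$ |
| Corollary 1 | no variation, $m-\log^*n$ bounded | $\Theta(\ln n)$ |
| Corollary 1 | no variation, $m-\log^*n\to\infty$ | $\sim(m-\log^*n)^2\ln n/(2\pi^2)$ |
| Theorem 3 | variation bound at most $(1-\zeta)(m\epsilon-L)/(2\tau)$ | $\sim\tau$ |
| Theorem 3 | variation bound at least $(1+\zeta)(m\epsilon-L)/(2\tau)$ | $\infty$ |

### 1.1 Motivating Example

A common additive noise law arises when all entries of a table, such as the action values of a Markov decision process, are read through the same imprecise channel. The following informal example shows why this helps.

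Suppose that the noise takes two values at distance $h$, the lower one with probability $\beta$, and that one point lies $h$ below all the others. If $\beta\gg1/t$, then within $t$ rounds the minimizer produces a value that no other point can produce. If $\beta\lesssim1/t$, then a given competitor imitates the minimizer for $t$ rounds with probability about $\beta^t\lesssim t^{-t}$. In both cases, $t\ln t\approx\ln n$ suffices. Each further $\epsilon$ of noise range lets the law hide its endpoint behind one more layer of small probabilities, and each layer adds one iteration of the logarithm.

### 1.2 Related Work

#### 1.2.1 Ranking and Selection

Without time variation, the problem is single-stage selection in the sense of Bechhofer [2]. For Gaussian noise of variance $s^2$, the required sample size grows as $2s^2\epsilon^{-2}\ln n$; see [3] and the references there. The closest minimax result we know is due to Dalal and Hall [4]. For a common error law in a neighborhood of the normal law, they show that selection by Huber's M-estimate is most economical as the precision tends to zero. Selection by linear combinations of order statistics is studied in [5]. Our two rules belong to these two classical families, with a score function and ranks designed for bounded noise and growing $n$.

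#### 1.2.2 Bandits and Nonstationary Optimization

Uniform sampling with Hoeffding's inequality is the baseline in best-arm identification [6], and lower bounds for nonadaptive sampling appear in [7]. Iterated logarithms occur in [8] for a different reason: there, the depth of the iteration is the number of adaptive sampling stages. Our sampling is nonadaptive. Cube-root relations between variation and precision, as in (1), are familiar from nonstationary optimization [9].

#### 1.2.3 Least Favorable Laws

The squared-cosine density minimizes Fisher information on an interval of length $L$, with value $4\pi^2/L^2$ [10, 11]. This explains the constant $2\pi^2$ in the limit of large $m$, although our proofs do not use it. Lemma 2 is the standard change-of-measure converse of channel coding [12]. The passage-time estimate in Lemma 1 is the classical one for an iteration near a tangency [13].

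### 1.3 Contributions

Section 2.1 defines an information rate as the root of an exponential tower. Sections 2.2 and 2.3 show that this rate determines the minimax hitting time of a time-invariant function, including its leading constant, uniformly in $L/\epsilon>1$ and $a\le1/2$ as $\ln n/\ln(1/a)\to\infty$. The lower bound holds even when the noise law is known, while the upper bound does not use the law. Section 2.4 finds the critical rate of time variation for fixed non-integer $L/\epsilon$. Section 3 treats the Lipschitz model of [1] in fixed dimension, and Section 4 concludes.

## 2 The Hitting Time Analysis for Discrete Functions

Let $\mathcal P$ be a set of $n$ points, and let $f_1,f_2,\dots$ be unknown deterministic real functions on $\mathcal P$. In round $t$ we observe

$$Y_t(x)=f_t(x)+N_t(x),\qquad x\in\mathcal P.$$

**Assumption 1.** The variables $N_t(x)$ are i.i.d. over $t$ and $x$, have mean zero, and have a support of diameter less than $L$.

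**Assumption 2.** For all $t$ and $x$, $|f_{t+1}(x)-f_t(x)|\le\nu$.

Assumption 1 is the noise assumption of [1, Theorem 3]. A *rule* chooses $\widehat x_t\in\mathcal P$ from the first $t$ rounds of observations, possibly at random. It may depend on $n,L,\epsilon,a$ and $\nu$.

**Definition 1.** The minimax hitting time $T^*_\nu$ is the least $T$ for which some rule satisfies

$$\mathbb P\{f_t(\widehat x_t)\le\min f_t+\epsilon\}\ge1-a\qquad\text{for all }t\ge T,$$

for every noise law and function sequence obeying Assumptions 1 and 2. If there is no such $T$, then $T^*_\nu=\infty$.

If $L\le\epsilon$, minimizing the latest observation always succeeds. We therefore assume that $m=\lceil L/\epsilon\rceil\ge2$.

### 2.1 An Exponential Tower

For $\kappa\ge0$, define

$$g_0=0,\qquad w_j=g_j-1+\kappa,\qquad g_{j+1}=e^{w_j}. \tag{2}$$

Since $e^y\ge1+y$, we have $g_{j+1}\ge g_j+\kappa$. As a function of $\kappa$, the number $g_{m-1}$ is continuous, strictly increasing, unbounded, and less than $1$ at $\kappa=0$.

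**Definition 2.** For $R>1$, let $\kappa_m(R)$ be the unique $\kappa>0$ for which $g_{m-1}=R$.

For example, $\kappa_2(R)=1+\ln R$.

**Lemma 1.**

*(i) $\kappa_m(R)\le1+\ln R$, and $\kappa_m(R)/\ln R$ is nonincreasing in $R$.*

*(ii) If $R\ge\exp^{(m-1)}(2)$, then $|\kappa_m(R)-\ln^{(m-1)}R|\le1$.*

*(iii) Let $R\ge3$ and $k=m-\log^*R$. If $k\to\infty$, then $\kappa_m(R)\sim2\pi^2/k^2$. If $|k|$ stays bounded, then $\kappa_m(R)$ stays bounded away from $0$ and $\infty$.*

*Proof.* (i) The first claim follows from $e^{\kappa-1}=g_1\le R$. By induction, each $g_j$ is convex in $\kappa$. Thus $\ln g_{m-1}=g_{m-2}-1+\kappa$ is convex in $\kappa$ and negative at zero. Its ratio to $\kappa$ is therefore increasing, which proves the second claim.

(ii) Since $\kappa+1\le e^{g_j+\kappa}$, we have $g_{j+1}+\kappa+1\le\exp(g_j+\kappa+1)$. Hence $R\le\exp^{(m-1)}(\kappa+1)$, and so $\kappa\ge\ln^{(m-1)}R-1\ge1$. Whenever $\kappa\ge1$, we have $g_{j+1}\ge e^{g_j}$ and therefore

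$$R\ge\exp^{(m-1)}(\kappa-1). \tag{3}$$

This gives the other inequality.

(iii) Let $j_0\le m-1$ be the first index with $g_{j_0}\ge3$. For $j\ge j_0$, we have $g_{j+1}-2\ge e^{g_j-2}$. Thus $R>\exp^{(m-1-j_0)}(1)$, which gives $j_0\ge k$. If $\kappa\le1$, then $g_{j+1}\le e^{g_j}$, so $R\le\exp^{(m-j_0)}(3)$ and $j_0\le k+2$.

We next estimate $j_0$ as $\kappa\to0$. The step taken from $u$ is $\Delta(u)=e^{u-1+\kappa}-u$. Fix a small $\theta>0$ and let $\kappa\le\theta^2$. Only $O(\theta^{-2})$ steps start in $[0,3]\setminus[1-\theta,1+\theta]$. On $[1-\theta,1+\theta]$,

$$\Delta(u)=(1+O(\theta))\big(\kappa+(u-1)^2/2\big),\qquad\Delta'(u)=O(\theta).$$

Each step contained in this interval therefore contributes $1+O(\theta)$ to $\int du/\Delta(u)$. It follows that

$$j_0=(1+O(\theta))\int_{-\theta}^{\theta}\frac{ds}{\kappa+s^2/2}+O(\theta^{-2}).$$

Letting $\kappa\to0$ and then $\theta\to0$ gives $j_0\sim\pi\sqrt{2/\kappa}$.

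If $k\to\infty$, then $(j_0-1)\kappa<3$ forces $\kappa\to0$, and $k\le j_0\le k+2$ gives the asymptotic formula. If $|k|$ is bounded, then $j_0\le k+2$ excludes $\kappa\to0$, and (3) excludes $\kappa\to\infty$. ∎

### 2.2 A Lower Bound for All Rules

**Lemma 2.** *Consider $k$ independent blocks of data. Under hypothesis $i$, block $i$ has law $\mathsf Q$ and the other blocks have law $\mathsf P$. Let $\Lambda\in[0,\infty]$ be the likelihood ratio of $\mathsf Q$ to $\mathsf P$. For every randomized estimate $\widehat\imath$ and every $\Gamma>0$,*

$$\max_i\mathbb P_i\{\widehat\imath\ne i\}\ge\mathsf Q\{\Lambda\le\Gamma\}-\Gamma/k.$$

*Proof.* Let $\mathbb P_0$ give all blocks the law $\mathsf P$. Splitting according to the likelihood ratio of block $i$ gives

$$\mathbb P_i\{\widehat\imath=i\}\le\mathsf Q\{\Lambda>\Gamma\}+\Gamma\,\mathbb P_0\{\widehat\imath=i\}.$$

Now average over $i$. ∎

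**Theorem 1.** *Let $m\ge2$, $a\in(0,1/2]$ and $R=\ln n/\ln(1/a)$. If $R$ exceeds an absolute constant, then*

$$T^*_0\ge\Big(1-\frac7{\sqrt{\ln R}}\Big)\frac{\ln n}{\kappa_m(R)}.$$

*The bound also holds for rules that know the noise law.*

*Proof.* Let $\kappa=\kappa_m(R)$ in (2). Let $J$ take values in $\{0,\dots,m-1\}$ with probabilities

$$p_j\ \propto\ \frac1{g_1g_2\cdots g_j},\qquad\text{so that}\quad p_jg_j=p_{j-1}\quad(j\ge1).$$

Choose $h\in(\epsilon,L/(m-1))$ and take the noise $N=h(\mathbb EJ-J)$, which satisfies Assumption 1. Let $f$ equal $-h$ at an unknown point $z$ and $0$ elsewhere. A rule succeeds only by naming $z$.

The rescaled observation $\mathbb EJ-Y/h$ is distributed as $J+1$ at $z$ and as $J$ elsewhere. Hence an observation at $z$ has log-likelihood ratio $\ln(p_J/p_{J+1})=w_J$ when $J\le m-2$, and $+\infty$ when $J=m-1$.

We first bound the moments of $w_J$. We have $\mathbb Eg_J=1-p_{m-1}$, so $\mathbb Ew_J=\kappa-p_{m-1}\le\kappa$. Moreover,

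$$\mathbb E[g_J\ln g_J]=\sum_{j=1}^{m-1}p_{j-1}w_{j-1}=\mathbb Ew_J-p_{m-1}w_{m-1}.$$

For $H(u)=u\ln u-u+1\ge0$, these identities give

$$\mathbb EH(g_J)=\kappa-p_{m-1}w_{m-1}\le\kappa. \tag{4}$$

The ratio $H(u)/(u-1)^2=\int_0^1\frac{1-s}{1+s(u-1)}\,ds$ is decreasing in $u$. Also $g_J\le R$, and $H(R)\ge\frac12R\ln R$ for $\ln R\ge2$. Therefore (4) implies

$$\operatorname{Var}(w_J)\le\mathbb E(g_J-1)^2\le\frac{2\kappa R}{\ln R},\qquad p_{m-1}\le\frac{2\kappa}{R\ln R}\le\frac12, \tag{5}$$

where the last inequality uses Lemma 1(i).

Put $\eta=7/\sqrt{\ln R}$ and consider any round $t\le(1-\eta)\ln n/\kappa$. Let $J_1,\dots,J_t$ be the variables at $z$. By (5), the probability that none of them equals $m-1$ is at least

$$e^{-2tp_{m-1}}\ge a^{4/\ln R}.$$

By Chebyshev's inequality and (5),

$$\mathbb P\Big\{\sum_{s\le t}w_{J_s}>\Big(1-\frac\eta2\Big)\ln n\Big\}\le\frac{8}{\eta^2\ln(1/a)\ln R}\le\frac8{49\ln2}<\frac14.$$

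Conditioning on $J_s\le m-2$ for all $s$ keeps the variables independent and makes each of them stochastically smaller. Since $w_j$ increases with $j$, the last bound remains valid under this conditioning.

Lemma 2 with $\Gamma=n^{1-\eta/2}$ now shows that, for some $z$, the error probability in round $t$ is at least

$$\tfrac34a^{4/\ln R}-a^{\eta R/2}\ \ge\ a\Big(\tfrac34\,2^{1-4/\ln R}-2^{1-\eta R/2}\Big).$$

The factor in parentheses tends to $3/2$, so the error probability exceeds $a$ for large $R$. ∎

### 2.3 A Matching Upper Bound

The tower also supplies a score function that works for every noise law. Its threshold is calibrated at a single reference point.

**Theorem 2.** *Let $m\ge2$, $a\in(0,1/2]$ and $R=\ln n/\ln(1/a)$. There is an absolute constant $C$ such that, if $R\ge C$, then*

$$T^*_0\le\Big(1+C\,\frac{\ln\ln R}{\ln R}\Big)\frac{\ln n}{\kappa_m(R)}.$$

*Proof.* Set

$$\eta=\frac1{\ln R},\quad S=\frac R{\ln^2R},\quad\kappa=\kappa_m(S),\quad\mu=\frac\eta{20S},\quad D=\kappa+\ln\frac1\eta,\quad b=\ln\frac5a.$$

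We may assume that $\eta\le1/2$ and $S\ge4$. Use this $\kappa$ in (2), so that $g_{m-1}=S$.

*The score.* Let $F(w)=\ln(\eta+(1-\eta)e^w)$, and define the nonincreasing function

$$
\psi(y)=\begin{cases}\ln\eta,&y>0,\\ F(w_j),&-(j+1)\epsilon<y\le-j\epsilon,\quad0\le j\le m-2,\\ F(w_{m-1}),&y\le-(m-1)\epsilon.\end{cases}
$$

We claim that for every $y>-m\epsilon$,

$$e^{\psi(y+\epsilon)}-1\le\psi(y)-5\mu\psi(y)^2-(1-\eta)\kappa+D\,\mathbb 1\{y>0\}. \tag{6}$$

For $y>0$, the left side is $\eta-1\le-1/2$, and the right side is $\eta\kappa-5\mu\ln^2\eta\ge-1/2$.

Otherwise $-(j+1)\epsilon<y\le-j\epsilon$ for some $0\le j\le m-1$. Then $e^{\psi(y+\epsilon)}=\eta+(1-\eta)g_j$, so the left side of (6) equals $(1-\eta)(w_j-\kappa)$. We have $F(0)=0$, $F'(0)=1-\eta$, $0<F'<1$, and $F''(w)\ge\frac\eta2e^{-|w|}$. Integrating twice and using $e^{-u}\ge(2-u)/(2+u)$ for $u\ge0$ gives

$$F(w)-(1-\eta)w\ge\frac\eta2\big(e^{-|w|}-1+|w|\big)\ge\frac{\eta w^2}{2(2+|w|)}.$$

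By Lemma 1(i), $-1\le w_j\le S+\ln S$, so $2+|w_j|\le2S$. Since $|F(w)|\le|w|$, we obtain $F(w_j)-(1-\eta)w_j\ge5\mu F(w_j)^2$. This proves (6). The same estimates show that $\mu|\psi|\le1/20$ everywhere.

*The rule.* Put

$$T=\left\lceil\frac{\ln n+b(1+D/\eta+3/\mu)}{(1-\eta)\kappa}\right\rceil,\qquad T'=\lceil\eta T\rceil. \tag{7}$$

Fix any $x_0\in\mathcal P$, and let $c$ be the largest observation at $x_0$ in the first $T'$ rounds. All sums below run over the next $T$ rounds. Define

$$A=\sum_s\Big[\psi(Y_s(x_0)-c)-3\mu\,\psi(Y_s(x_0)-c)^2\Big]-\frac{2b}\mu,$$

$$U(x)=\inf\Big\{u:\sum_s\psi(Y_s(x)-u)\ge A\Big\}\in[-\infty,\infty].$$

From round $T'+T$ on, the rule outputs a minimizer $\widehat x$ of $U$.

*Correctness.* Let $N$ be an independent copy of the noise. Put $c_0=c-f(x_0)$ and $\xi=\mathbb P\{N>c_0\mid c_0\}$. Since $c_0$ is the maximum of $T'$ noise variables,

$$\mathbb P\{\xi>b/T'\}\le(1-b/T')_+^{T'}\le e^{-b}.$$

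Condition on the first $T'$ rounds, and assume that $\xi\le b/T'$, so that $T\xi\le b/\eta$. The variables $V_s(x)=N_s(x)-c_0$ are then i.i.d. copies of $V=N-c_0$, and $V>-L\ge-m\epsilon$ almost surely. Write $M=\mathbb E\psi(V)$ and $v=\mathbb E\psi(V)^2$.

If $X_s$ are i.i.d. copies of $X$ with $\mu|X|\le1$, then the inequality $e^y\le1+y+y^2$ on $[-1,1]$ and Markov's inequality give, for each sign,

$$\mathbb P\Big\{\pm\Big(\sum_sX_s-T\,\mathbb EX\Big)>T\mu\,\mathbb EX^2+\frac b\mu\Big\}\le e^{-b}.$$

Apply this with both signs at $x_0$ to $X=\psi(V)-3\mu\psi(V)^2$, for which $\mathbb EX^2\le2v$. Apply it with the minus sign at a minimizer $x^*$ of $f$ to $X=\psi(V)$. Except with probability $3e^{-b}$,

$$T(M-5\mu v)-\frac{3b}\mu\ \le\ A\ \le\ T(M-\mu v)-\frac b\mu\ \le\ \sum_s\psi(V_s(x^*)). \tag{8}$$

By (6),

$$\mathbb Ee^{\psi(V+\epsilon)}\le\exp\big(M-5\mu v-(1-\eta)\kappa+D\xi\big).$$

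Markov's inequality and a union bound show that, except with probability $e^{-b}$, every $x$ satisfies

$$
\begin{aligned}
\sum_s\psi(V_s(x)+\epsilon)&<T(M-5\mu v)-(1-\eta)\kappa T+\frac{Db}\eta+\ln n+b\\
&\le T(M-5\mu v)-\frac{3b}\mu.
\end{aligned}\tag{9}
$$

The last step uses (7). The total probability of the excluded events is at most $5e^{-b}=a$.

The sum defining $U(x)$ is nondecreasing in $u$. Hence (8) and (9) give

$$U(x^*)\le f(x^*)+c_0,\qquad U(x)\ge f(x)+c_0-\epsilon\quad\text{for all }x.$$

Since $U(\widehat x)\le U(x^*)$, we conclude that $f(\widehat x)\le f(x^*)+\epsilon$.

*The number of rounds.* We have $b\le4\ln n/R$, $3/\mu=60R/\ln R$, and $D/\eta=O(\ln^2R)$. The numerator in (7) is therefore $(1+O(1/\ln R))\ln n$. By Lemma 1(i),

$$\kappa_m(S)\ge\Big(1-\frac{2\ln\ln R}{\ln R}\Big)\kappa_m(R),\qquad\frac{\ln n}{\kappa_m(R)}\ge\frac{R\ln2}{1+\ln R}.$$

The second inequality makes rounding negligible, so $T+T'$ satisfies the stated bound. ∎

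Theorems 1 and 2 show that

$$T_0^*\sim\frac{\ln n}{\kappa_m\big(\ln n/\ln(1/a)\big)}\qquad\text{as }\ \frac{\ln n}{\ln(1/a)}\to\infty, \tag{10}$$

uniformly in $m\ge2$ and $a\le1/2$. In particular, knowing the noise law does not change the worst case to first order.

**Corollary 1.** *Fix $a\in(0,1/2]$, let $n\to\infty$, and allow $m\ge2$ to depend on $n$.*

*(i) If $\log^*n-m\to\infty$, in particular if $m$ is fixed, then $T_0^*\sim\ln n/\ln^{(m)}n$.*

*(ii) If $|m-\log^*n|$ is bounded, then $T_0^*=\Theta(\ln n)$.*

*(iii) If $m-\log^*n\to\infty$, then $T_0^*\sim(m-\log^*n)^2\ln n/(2\pi^2)$.*

*Proof.* Here $\ln R=\ln\ln n+O(1)$ and $\log^*R=\log^*n+O(1)$. In case (i), $\ln^{(m-1)}R\sim\ln^{(m)}n\to\infty$. Combine (10) with Lemma 1(ii) and (iii). ∎

When $L/\epsilon\gg\log^*n$, the hitting time is asymptotic to $L^2\ln n/(2\pi^2\epsilon^2)$. Hoeffding's inequality for sample means gives $(1+o(1))L^2\ln n/(2\epsilon^2)$. In this regime, the possible improvement over that bound is exactly a factor of $\pi^2$.

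**Remark 1.** Beating $\ln n$ requires both the common noise law and a rule other than averaging. To see this, fix $\epsilon<h'<h<L$.

Suppose first that the noise laws may differ between points. Take observations in $\{0,h\}$ with mean $\beta h$ at $z$ and $(1-\beta)h$ elsewhere, where $\beta>0$ and $(1-2\beta)h>\epsilon$. Then $\Lambda\le\beta^{-t}$, and Lemma 2 shows that every rule needs $\Omega(\ln n)$ rounds.

Now keep Assumption 1. Take $N=h(\beta-B)$, where $B$ is Bernoulli with mean $\beta=(h-h')/(4h)$, and let $f=-h'\mathbb 1_{\{z\}}$. For $t\le\ln n/(2\ln(1/\beta))$, some $x\ne z$ has $B=1$ in all $t$ rounds with probability $1-o(1)$. By Markov's inequality, the average at $z$ exceeds $h(\beta-1)$ with probability at least $3/4$. Minimizing the average therefore needs $\Omega(\ln n)$ rounds.

### 2.4 The Critical Rate of Time Variation

From now on $m$ is fixed, and we write

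$$\ell_j=\ln^{(j)}n,\qquad\lambda=\ell_m,\qquad\tau=\frac{\ln n}\lambda.$$

A moving function produces shifts of many sizes. The next lemma gives one noise law that hides all of them.

**Lemma 3.** *Fix $0<\rho\le h$ with $(m-1)h+\rho<L$, and fix $C>0$. For large $n$, there is a noise law satisfying Assumption 1 with the following property. Let $u_1,\dots,u_r\in(0,h]$, where $r\le C\tau$ and at most $r'$ of the $u_i$ exceed $\rho$. Let $\Lambda$ be the likelihood ratio of the law of $(N_i-u_i)_{i\le r}$ to that of $(N_i)_{i\le r}$. Under the former law,*

$$\ln\Lambda\le r'\lambda+o(\ln n)\qquad\text{with probability }1-o(1),$$

*uniformly over such shifts.*

*Proof.* Centering does not affect the claim, so we ignore it. Fix $L'\in((m-1)h+\rho,L)$. Divide $[0,L')$ into consecutive half-open intervals $I_1,\dots,I_{m+1}$, where the first $m-1$ have length $h$ and $I_m$ has length $\rho$. Let the density $\varphi$ equal $1/\ell_j$ on $I_j$ for $j\le m$, and spread the remaining mass uniformly on $I_{m+1}$. For large $n$, $\varphi$ is nondecreasing on $[0,L')$ and bounded by a constant.

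A sample with noise $N$ and shift $u$ contributes $\ln(\varphi(N)/\varphi(N-u))$ to $\ln\Lambda$. There are three cases.

- The probability that any of the $r$ noise values lies in $I_1$ is at most $rh/\ell_1=O(1/\lambda)$. We exclude this event.
- If $N\in I_j$ with $2\le j\le m$, then $\varphi(N-u)\ge1/\ell_{j-1}$, so the contribution lies in $[0,\ell_j]$. This case has probability at most $h/\ell_j$. The total of all such contributions has mean $O(\tau)$, so it is at most $\tau\sqrt\lambda$ with probability $1-o(1)$.
- If $N\in I_{m+1}$, then $\varphi(N-u)\ge1/\ell_{m-1}$, and the contribution is at most $\lambda+O(1)$. If also $u\le\rho$, then $\varphi(N-u)\ge1/\lambda$, and the contribution is at most $\ln\lambda+O(1)$.

Thus $\ln\Lambda\le r'\lambda+O(\tau\sqrt\lambda)$ with probability $1-o(1)$, and $\tau\sqrt\lambda=o(\ln n)$. ∎

**Theorem 3.** *Fix $a\in(0,1/2]$, $\zeta\in(0,1)$, and $L>\epsilon$ with $L/\epsilon$ not an integer. Let*

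$$\nu^*=\frac{m\epsilon-L}2\cdot\frac{\ln^{(m)}n}{\ln n}.$$

*(i) If $\nu\le(1-\zeta)\nu^*$, then $T_\nu^*\sim\ln n/\ln^{(m)}n$ as $n\to\infty$.*

*(ii) If $\nu\ge(1+\zeta)\nu^*$, then $T^*_\nu=\infty$ for all large $n$. More precisely, the worst-case error probability of every rule in every round is $1-o(1)$.*

*Proof.* Write $\sigma=m\epsilon-L>0$, so that $\nu^*=\sigma/(2\tau)$.

(i) The lower bound follows from $T_\nu^*\ge T_0^*$ and Corollary 1. For the upper bound, fix $0<\theta\le\zeta/m$ and put

$$W_0=\lceil\theta\tau\rceil,\qquad W_1=\lceil(1+\theta)\tau\rceil,\qquad k_j=\lceil3\ell_1/\ell_j\rceil\quad(1\le j\le m-1).$$

For large $n$, every $k_j$ is less than $W_0$. Consider a round $t\ge W_1$. For $j\le m-1$, let $Z_j(x)$ be the $k_j$-th smallest of the last $W_0$ observations at $x$. Let $Z_m(x)$ be the largest of the last $W_1$ observations at $x$. The rule is

$$\widehat x_t\in\operatorname*{argmin}_{x\in\mathcal P}\ \big[Z_1(x)+\dots+Z_m(x)\big]. \tag{11}$$

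Let $Z_j^0(x)$ denote the same order statistics of the noise alone. By Assumption 2,

$$\Big|\sum_jZ_j(x)-mf_t(x)-\sum_jZ_j^0(x)\Big|\le\nu\big(W_1+(m-1)W_0\big)\le\frac\sigma2. \tag{12}$$

The last inequality holds for large $n$ because $(1-\zeta)(1+m\theta)<1$.

For $1\le j\le m-1$, set $\beta_j=\lambda k_j/W_0$. Then $\beta_j=\Theta(\lambda^2/\ell_j)\to0$ and $\ln(1/\beta_j)\sim\ell_{j+1}$. Choose noise quantiles $q_j$ with

$$\mathbb P\{N<q_j\}\le\beta_j\le\mathbb P\{N\le q_j\}.$$

Let $q_0$ be the minimum of the support, and let $q_m=q_0+L$. Let $x^*$ minimize $f_t$. We claim that, with probability $1-o(1)$ uniformly in the noise law,

$$Z_j^0(x^*)\le q_j\quad\text{and}\quad Z^0_j(x)\ge q_{j-1}\qquad\text{for all }x\text{ and }1\le j\le m. \tag{13}$$

The first inequality is automatic for $j=m$. For $j<m$, its failure probability is at most the probability that a binomial variable of mean $\lambda k_j$ is less than $k_j$. This is $O(1/\lambda)$ by Chebyshev's inequality.

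The second inequality is automatic for $j=1$. For $2\le j\le m-1$, it fails at a given $x$ with probability at most

$$\binom{W_0}{k_j}\beta_{j-1}^{k_j}\le\Big(\frac{e\lambda k_{j-1}}{k_j}\Big)^{k_j}=e^{-(1+o(1))k_j\ell_j}=n^{-3+o(1)}.$$

For $j=m$, it fails at a given $x$ with probability at most $\beta_{m-1}^{W_1}=n^{-1-\theta+o(1)}$. A union bound proves (13).

On this event, (11)–(13) give a telescoping sum:

$$m\big(f_t(\widehat x_t)-f_t(x^*)\big)\le\sum_{j=1}^m(q_j-q_{j-1})+\sigma=L+\sigma=m\epsilon.$$

Thus $T^*_\nu\le W_1$ for large $n$. Since $\theta$ can be arbitrarily small, (i) follows.

(ii) It suffices to take $\nu=(1+\zeta)\nu^*$. Choose $h$ slightly larger than $\epsilon$, and $\rho$ slightly smaller than $L-(m-1)h$, so that

$$0<\rho<h,\qquad h-\rho<(1+\zeta)\sigma.$$

This is possible because $\epsilon-(L-(m-1)\epsilon)=\sigma$. Use the noise of Lemma 3. Given a round $t$ and an unknown point $z$, set

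$$u_s=(h-2\nu|t-s|)_+,\qquad f_s(z)=-\frac{u_s}2,\qquad f_s(x)=\frac{u_s}2\quad(x\ne z).$$

Assumption 2 holds, and $z$ is the only $\epsilon$-minimizer of $f_t$. Relative to any other point, the observations at $z$ are shifted down by $u_1,\dots,u_t$. Zero shifts do not affect the likelihood ratio. There are $O(\tau)$ positive shifts, and the number that exceed $\rho$ is at most

$$\frac{h-\rho}{2\nu}+1=\gamma\tau+1,\qquad\gamma=\frac{h-\rho}{(1+\zeta)\sigma}<1.$$

Lemma 3 gives $\Lambda\le n^{(1+\gamma)/2}$ with probability $1-o(1)$. By Lemma 2, the error probability for some $z$ is $1-o(1)$, uniformly in $t$ and in the rule. ∎

The hitting time therefore jumps from its time-invariant value to infinity at $\nu^*$. The rule (11) generalizes the midrange. For fixed $m$, it attains both the optimal hitting time and the critical rate of variation with only $m$ order statistics per point.

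## 3 The Hitting Time Analysis for Continuous Functions

We now return to the setting of [1, Theorem 3]. Let $\mathcal D=[0,(k-1)\delta]^d$ and $\mathcal P=\mathcal D\cap\delta\mathbb Z^d$, so that $n=k^d$. Each $f_t$ is $K$-Lipschitz on $\mathcal D$ in the Euclidean norm. Assumption 1 holds on $\mathcal P$, and Assumption 2 holds on all of $\mathcal D$. Define $T_\nu^{\rm Lip}$ as in Definition 1, with the minimum of $f_t$ taken over $\mathcal D$.

The precision left after discretization is

$$\epsilon_0=\epsilon-K\sqrt d\,\delta/2.$$

The granularity condition $\delta<2\epsilon/(7\sqrt dK)$ of [1] is equivalent to $\epsilon_0>6\epsilon/7$. We need only $\epsilon_0>0$.

**Theorem 4.** *Fix $d,K,\delta,\epsilon,L$ and $a\in(0,1/2]$. Suppose that $\epsilon_0>0$ and that $L/\epsilon_0>1$ is not an integer. Put $m=\lceil L/\epsilon_0\rceil$ and $\tau=\ln n/\ln^{(m)}n$. There are constants $c,C>0$, depending only on the fixed parameters, such that for all large $k$:*

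*(i) if $\nu\le c/\tau$, then $c\tau\le T_\nu^{\rm Lip}\le(1+o(1))\tau$;*

*(ii) if $\nu\ge C/\tau$, then $T^{\rm Lip}_\nu=\infty$.*

*Proof.* Every point of $\mathcal D$ is within $\sqrt d\,\delta/2$ of the grid. An $\epsilon_0$-minimizer over $\mathcal P$ is therefore an $\epsilon$-minimizer over $\mathcal D$. The upper bound follows from Theorem 3(i), applied with precision $\epsilon_0$.

For the lower bounds, choose $h>\epsilon_0$ and $0<\rho\le h$ with $(m-1)h+\rho<L$, and use the noise of Lemma 3. Put $h_1=h+K\sqrt d\,\delta/2>\epsilon$. For the center $z$ of a grid cell, define the $K$-Lipschitz function

$$\chi_z(x)=(h_1-K\|x-z\|)_+.$$

Every grid point is at distance at least $\sqrt d\,\delta/2$ from $z$, so $\chi_z\le h$ on $\mathcal P$. There are $\Omega(n)$ centers for which the supports of $\chi_z$ are disjoint and contained in $\mathcal D$. Each support contains the same constant number $B$ of grid points, with the same pattern of values. The observations at these points form the blocks in Lemma 2. All other observations are independent of the blocks and have a law that does not depend on $z$, so they act as randomization.

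Fix a round $t$ and let $f_s=-\alpha_s\chi_z$, where $\alpha_s\in[0,1]$ and $\alpha_t=1$. An $\epsilon$-minimizer of $f_t$ lies in the support of $\chi_z$ and hence identifies $z$. Suppose that at most $\tau/(2B)$ of $\alpha_1,\dots,\alpha_t$ are positive. Then at most $\tau/2$ observations are shifted, and Lemma 3 gives $\Lambda\le n^{2/3}$ with probability $1-o(1)$. By Lemma 2, every rule has worst-case error probability $1-o(1)$ in round $t$.

For (i), take $\alpha_s\equiv1$ and $t=\lfloor\tau/(2B)\rfloor$. For (ii), let $t$ be arbitrary and take $\alpha_s=(1-\nu|t-s|/h_1)_+$. This sequence satisfies Assumption 2, and at most $h_1/\nu+1$ of its first $t$ terms are positive. That number is at most $\tau/(2B)$ when $\nu\ge3Bh_1/\tau$ and $n$ is large. ∎

Thus, in this setting, both parts of (1) can be improved by a factor of order $\ln^{(m)}n$, and no rule can improve either of them further in order.

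**Remark 2.** By rescaling, Theorem 4 also covers a fixed cube with $\epsilon\to0$ and with $L/\epsilon$ and $\delta/\epsilon$ held constant, where variation is measured in units of $\epsilon$. Figure 1(b) of [1] uses $\epsilon=L$. The granularity condition then gives $1<L/\epsilon_0<7/6$, so $m=2$. In this case, the minimax hitting time for slowly varying Lipschitz functions is $\Theta(\ln n/\ln\ln n)$, and the largest tolerable variation is $\Theta(\epsilon\ln\ln n/\ln n)$.

## 4 Conclusion and Future Work

Under a common bounded noise law, the minimax hitting time of a time-invariant function is asymptotic to $\ln n/\kappa_m(R)$ as $R=\ln n/\ln(1/a)\to\infty$, uniformly in $m\ge2$ and $a\le1/2$. At fixed confidence, it is $o(\ln n)$ exactly when $\log^*n-\lceil L/\epsilon\rceil\to\infty$. For fixed non-integer $L/\epsilon$, time variation has a sharp threshold, which a sum of order statistics attains.

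These results are asymptotic, the error terms decay slowly, and the least favorable noise laws depend on $n$. We have not determined the critical variation when $L/\epsilon$ is an integer or grows with $n$. The leading constants for Lipschitz functions also remain open, as does the leading constant when $\ln(1/a)$ is comparable to $\ln n$.
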